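\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rl}{\mathbb{R}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\newcommand{\bc}{\mathbf{c}}

\begin{document}

\title{\bf Joint Consistency of One-Sided Dynamic Principal Components: A Necessary and Sufficient Condition and the Exact Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One-sided dynamic principal components (ODPC) are known to recover the common part of a dynamic factor model if the sample size $T$ goes to infinity first and the number of series $m$ afterwards. We determine what happens when $m$ and $T$ grow together. Let the component use $k_1$ lags of the data, let the factor be loaded with at least one lag, and put $d=|T-k_1-m(k_1+1)|$. For Gaussian idiosyncratic terms, which may be correlated across series and over time, we prove that the estimated ODPC filter recovers the common part in mean square if and only if $d\to\infty$. Its error is then of exact order $1/m+1/T+1/d$. Without normality, we show that one additional ridge regression gives the rate $1/m+1/T$ with no restriction linking $m$ and $T$. We also show that the population ODPC has error $O(1/m)$, whether or not the idiosyncratic covariance matrix is diagonal.
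\end{abstract}

\section{Introduction}

Large panels of time series are usually summarized by a few common factors. \cite{SW} and \cite{BN} showed that ordinary principal components estimate static factors when the number of series $m$ and the sample size $T$ diverge together. \cite{FHLR} treated factors that act with lags by means of the dynamic principal components of \cite{Br}, which are two-sided filters of the data. \cite{PY16} introduced generalized dynamic principal components, which minimize a reconstruction error and are not required to be filters at all.

\cite{PSY} defined one-sided dynamic principal components (ODPC) by minimizing the reconstruction error over filters of the present and the past. Their Theorem 1 shows that, for fixed $m$, the estimated filter approaches the set of optimal population filters as $T\to\infty$. Their Theorem 3 shows that, in a model with one dynamic factor and a diagonal idiosyncratic covariance matrix, the population filters recover the common part as $m\to\infty$. The limit is thus sequential, and there is no rate. \cite{Sm} obtained a joint limit for generalized dynamic principal components, with an in-sample mean squared error of order at most $\min(m,T)^{-1/4}$. That result concerns fitted values and involves no filter. \cite{PSY21} and \cite{PY25} proposed penalized versions and extensions of ODPC, and the latter proved consistency for ergodic series of fixed dimension. We know of no earlier result on the estimated ODPC filter when $m$ and $T$ grow together.

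It turns out that the sequential limit cannot be replaced by an arbitrary joint limit, and that the exceptional sequences can be described exactly. They are those along which the number of weights in the filter comes back infinitely often to within a bounded distance of the sample size. A peak of the risk at this point is familiar in regression under the name of double descent; see \cite{Be} and \cite{HMRT}, and, for regressors with a factor structure, \cite{BSW} and \cite{CHP}. Those results do not apply here. ODPC has no response with independent errors, its criterion is not convex, and its design matrix is a nearly square block Hankel matrix with correlated entries.

Section \ref{sec:def} defines the estimator and its risk. In Section \ref{sec:cons} we give a rate for the population filter and joint limit results that do not need normality. Section \ref{sec:exact} contains the main result, Theorem \ref{th:main}, which gives the necessary and sufficient condition and the exact rate. Section \ref{sec:concl} discusses its scope. All proofs are in Section \ref{sec:app}.

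\section{One-sided dynamic components and their risk}\label{sec:def}

We observe $z_1,\dots,z_T\in\Rl^m$ from the model
\[
z_t=\chi_t+e_t,\qquad \chi_t=\sum_{h=0}^{k_2}b_hf_{t-h}=B'(f_t,\dots,f_{t-k_2})',
\]
where $f_t$ is a scalar factor and $B$ has rows $b_0',\dots,b_{k_2}'$. As in Theorem 3 of \cite{PSY}, the component uses $k_1\ge0$ lags of the data, the reconstruction uses $k_2$ lags of the component, both numbers are fixed, and there is no intercept. Put
\[
r=k_2+1,\quad N=T-k_1,\quad p=m(k_1+1),\quad d=|N-p|,\quad \rho^2=\frac1m+\frac1T .
\]
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\dagger$ for the Moore--Penrose inverse.

Let $x_t=(z_t',\dots,z_{t-k_1}')'$ and let $X$ be the $N\times p$ matrix with rows $x_t'$, $k_1<t\le T$. For $g=(g_{k_1+1},\dots,g_T)'$, let $H(g)$ be the matrix with rows $(g_t,\dots,g_{t-k_2})$, $k_1+k_2<t\le T$. Let $Z$ and $E$ have rows $z_t'$ and $e_t'$ for these same periods. With $f=(f_{k_1+1},\dots,f_T)'$ the model reads $Z=H(f)B+E$. The ODPC estimator is a solution $(\wh a,\wh B)$ of
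\begin{equation}\label{eq:odpc}
\min_{a\in\Rl^p,\ D\in\Rl^{r\times m}}\|Z-H(Xa)D\|_F^2 ,
\end{equation}
and $\wh g=X\wh a$ is the fitted component. If several vectors of weights produce $\wh g$, we take the shortest, $\wh a=X^\dagger\wh g$. The algorithm of \cite{PSY} makes the same choice, since it computes the weights with a pseudo-inverse.

The risk of a nonrandom pair $(a,D)$ is
\[
R(a,D)=\frac1m\,\E\big\|\chi_t-D'(a'x_t,\dots,a'x_{t-k_2})'\big\|^2 .
\]
A population ODPC is a pair $(a^*,B^*)$ that minimizes this expression with $z_t$ in place of $\chi_t$. Theorem 3 of \cite{PSY} states that $R(a^*,B^*)\to0$. We study the random variable $R(\wh a,\wh B)$, which is the error of the estimated filter on an independent realization of the process. Neither \eqref{eq:odpc} nor $R$ changes if $(a,D)$ is replaced by $(\gamma a,D/\gamma)$, so no normalization of $a$ is needed.

\section{Consistency in the dynamic factor model}\label{sec:cons}

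Let $\Sigma^e(h)=\E e_te_{t-h}'$. Below, neither the constant $K$ nor the law of the factor depends on $m$.

\begin{condition}\label{c1}
(a) The eigenvalues of $BB'/m$ lie in $[1/K,K]$.

(b) The processes $f_t$ and $e_t$ are second order stationary with mean zero, they are uncorrelated at all leads and lags, and $\|\Sigma^e(0)\|\le K$.
\end{condition}

For large $m$, this is implied by Condition 2 of \cite{PSY}. The following proposition therefore contains their Theorem 3. It adds a rate and does not require $\Sigma^e(0)$ to be diagonal.

\begin{proposition}\label{pr:pop}
Assume Condition \ref{c1}. Every population ODPC satisfies $R(a^*,B^*)\le C/m$, where $C$ depends only on $K$ and $k_2$.
\end{proposition}

For the estimator we need some control of sample moments.

\begin{condition}\label{c2}
(a) The process $f_t$ is independent of the process $e_t$. It has positive variance and a spectral density, and $T^{-1}\sum_{t=1}^Tf_tf_{t-h}\to\E f_tf_{t-h}$ in probability for every $h$.

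(b) $\sum_{h\in\mathbb Z}\|\Sigma^e(h)\|\le K$, and $\|(e_1,\dots,e_T)\|^2=O_P(m+T)$.
\end{condition}

For Gaussian $e_t$, the second part of (b) follows from the first; see \eqref{eq:norm}. From now on, limits are taken along an arbitrary sequence of pairs $(m,T)$ with $m\to\infty$ and $T\to\infty$. All bounds hold uniformly over the solutions of \eqref{eq:odpc}.

\begin{theorem}\label{th:gen}
Assume Conditions \ref{c1} and \ref{c2}. Then \eqref{eq:odpc} has a solution with probability tending to one, and the following hold.
\begin{itemize}
\item[(a)] $(mT)^{-1}\|H(\wh g)\wh B-H(f)B\|_F^2=O_P(\rho^2)$.
\item[(b)] $R(\wh a,\wh B)=O_P\big(\rho^2\{1+(m+T)\|X^\dagger\|^2\}\big)$. If $k_2=0$, then $R(\wh a,\wh B)=O_P(\rho^2)$.
\item[(c)] The weights $\wt a=\{X'X+(m+T)I\}^{-1}X'\wh g$ satisfy $R(\wt a,\wh B)=O_P(\rho^2)$.
\end{itemize}
\end{theorem}

Thus the fitted values are always consistent, and so is the filter obtained by a ridge regression of the fitted component on the data. For the original filter, the bound in (b) deteriorates when $X$ is badly conditioned. We show next that the risk itself deteriorates, and by how much.

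\section{A necessary and sufficient condition}\label{sec:exact}

\begin{condition}\label{c3}
The process $e_t$ is Gaussian, and the eigenvalues of $\sum_h\Sigma^e(h)\exp(-\mathrm ih\omega)$ are at least $1/K$ for every $\omega$.
\end{condition}

Together with Condition \ref{c2}(b), this allows general weak correlation across series and over time. It covers, for example, independent Gaussian AR(1) series with unit variances and coefficients bounded away from $\pm1$. The factor need not be Gaussian.

\begin{theorem}\label{th:main}
Assume Conditions \ref{c1}, \ref{c2} and \ref{c3}, and let $k_2\ge1$.
\begin{itemize}
\item[(a)] For every $\gamma>0$ there is $c>0$ such that
\[
\liminf\ \Pb\left\{R(\wh a,\wh B)\ge c\left(\frac1m+\frac1T+\frac1{1+d}\right)\right\}\ge1-\gamma .
\]
\item[(b)] If $d\to\infty$, then $R(\wh a,\wh B)=O_P(1/m+1/T+1/d)$.
\end{itemize}
In particular, $R(\wh a,\wh B)\to0$ in probability if and only if $|T-k_1-m(k_1+1)|\to\infty$.
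\end{theorem}

The origin of the term $1/d$ can be explained informally. Suppose that $BB'=mI$ and that $B$ is known. Away from the ends of the sample, the sequence that best reconstructs the data is
\[
g_t=f_t+\frac1{rm}\sum_{h=0}^{k_2}b_h'e_{t+h}.
\]
When $k_2\ge1$ it contains future noise, with variance of order $1/m$. A one-sided filter with about as many weights as observations can reproduce this noise within the sample, and \eqref{eq:odpc} rewards it for doing so. On new data the variance is multiplied by a factor of order $T/d$, which gives $T/(md)\asymp1/d$. When $k_2=0$ there is no future noise, and Theorem \ref{th:gen}(b) shows that the term is absent.

Small values of $d$ occur in ordinary designs. The Monte Carlo study of \cite{PSY} includes $T=200$, $m=50$ and $k_1=3$, for which $d=3$. Theorem \ref{th:main} does not conflict with the good forecasts reported there, which use only $\wh g$ and the loadings. It matters when the estimated weights are interpreted or applied to new observations.

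\section{Conclusions and possible extensions}\label{sec:concl}

In the Gaussian case we have found all the sequences $(m,T)$ along which the estimated ODPC filter recovers the common part, and its exact rate along each of them. The filter may have far more weights than there are observations. The ratio of the two numbers may even tend to one, provided that their difference diverges. A single ridge regression removes this last restriction.

Like the theorem they extend, our results concern one factor, a correctly specified $k_2$ and global minimizers of the criterion. When $d$ is bounded we prove that the risk stays away from zero, but we give no matching upper bound. We do not know whether Theorem \ref{th:main} holds for non-Gaussian linear processes or for several components extracted in sequence.

\section{Appendix}\label{sec:app}

The letters $C$ and $c$ denote positive constants that do not depend on $m$ or $T$ and may change from line to line. For a matrix $M$, let $s_\ell(M)$ be the square root of the $\ell$-th \emph{smallest} eigenvalue of $M'M$. Thus $s_1(M)=\min_{\|a\|=1}\|Ma\|$. The lag operator is $L$. An $O_P$ statement about a vector or a matrix refers to its norm. Note that
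\begin{equation}\label{eq:H}
\|g\|^2\le\|H(g)\|_F^2\le r\|g\|^2 .
\end{equation}
Let $a^\circ\in\Rl^p$ consist of the first column of $B^\dagger=B'(BB')^{-1}$ followed by zeros. Then ${a^\circ}'x_t-f_t$ is the inner product of that column with $e_t$, so
\begin{equation}\label{eq:oracle}
\|a^\circ\|^2\le K/m,\qquad \E({a^\circ}'x_t-f_t)^2\le K^2/m .
\end{equation}

\subsection{Proofs for Section \ref{sec:cons}}

The first lemma is a standard inequality for low rank least squares. \cite{Sm} used a related rank argument.

\begin{lemma}\label{l:rank}
Let $Z$, $M$ and $M_0$ be linear maps from $\Rl^m$ to a Hilbert space, with $M$ and $M_0$ of rank at most $r$. If $\|Z-M\|_F\le\|Z-M_0\|_F$, then $\|M-M_0\|_F\le2\sqrt{2r}\,\|Z-M_0\|$.
\end{lemma}

\begin{proof}
Expanding the square gives $\|M-M_0\|_F^2\le2\langle Z-M_0,M-M_0\rangle$. Since $M-M_0$ has rank at most $2r$, the inner product is at most $\sqrt{2r}\,\|Z-M_0\|\,\|M-M_0\|_F$.
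\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:pop}]
Identify a random vector $y$ with the map $v\mapsto v'y$ from $\Rl^m$ to the square integrable random variables. Its squared Frobenius norm is $\E y'y$ and its squared spectral norm is $\|\E yy'\|$. Let $M$ and $M_0$ be the reconstructions of $z_t$ given by $(a^*,B^*)$ and $(a^\circ,B)$. By \eqref{eq:oracle}, $\|\chi_t-M_0\|_F^2\le rK^3$. Hence the spectral norm of $z_t-M_0$ is at most $\sqrt K+\sqrt{rK^3}$. Lemma \ref{l:rank} and the triangle inequality give $mR(a^*,B^*)=\|\chi_t-M\|_F^2\le C$.
\end{proof}

By Condition \ref{c2}(a), any fixed number of consecutive lags of $f_t$ has a positive definite covariance matrix, to which the sample second moment matrix converges in probability. We use this repeatedly.

\begin{lemma}\label{l:in}
Assume Conditions \ref{c1} and \ref{c2}. With probability tending to one \eqref{eq:odpc} has a solution. Every solution satisfies Theorem \ref{th:gen}(a), and can be rescaled so that
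\begin{equation}\label{eq:in}
\|\wh g-f\|^2=O_P(T\rho^2),\qquad\|\wh B-B\|_F^2=O_P(m\rho^2).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:oracle}, $\|Xa^\circ-f\|^2=O_P(T/m)$. So $M_0=H(Xa^\circ)B$ satisfies $\|M_0-H(f)B\|_F^2=O_P(T)$ and $\|Z-M_0\|^2=O_P(m+T)$. Consider all pairs $(g,D)$ with $\|Z-H(g)D\|_F\le\|Z-M_0\|_F$. The bounds below are uniform over these pairs. Lemma \ref{l:rank} gives
\begin{equation}\label{eq:fit}
\|H(g)D-H(f)B\|_F^2=O_P(m+T)=O_P(mT\rho^2).
\end{equation}
Multiplying by $B^\dagger$, we get $H(g)DB^\dagger=H(f)+\Delta$ with $\Delta=O_P(\sqrt T\rho)$. With probability tending to one the right side has rank $r$, so $DB^\dagger$ has an inverse $P=(P_{ih})_{0\le i,h\le k_2}$. Rescale $(g,D)$ so that $\|P\|_F=1$. Then $H(g)=H(f)P+O_P(\sqrt T\rho)$.

Put $P_h(x)=\sum_iP_{ih}x^i$. For $h<k_2$, the entry $(t-1,h)$ of $H(g)$ equals the entry $(t,h+1)$. Hence the sequence $\{LP_h(L)-P_{h+1}(L)\}f_t$ has norm $O_P(\sqrt T\rho)$, and the coefficients of $xP_h-P_{h+1}$ are $O_P(\rho)$. The same is then true of $x^hP_0-P_h$ for every $h\le k_2$. Since $P_{k_2}$ has degree at most $k_2$, all nonconstant coefficients of $P_0$ are $O_P(\rho)$. Therefore $P=P_{00}I+O_P(\rho)$ and $|P_{00}|\to r^{-1/2}$ in probability. Rescaling once more gives $P=I+O_P(\rho)$, and \eqref{eq:H} yields $\|g-f\|^2=O_P(T\rho^2)$.

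In particular, $s_1(H(g))\ge c\sqrt T$ with probability tending to one. The identity
\[
H(g)(D-B)=\{H(g)D-H(f)B\}-H(g-f)B
\]
now gives $\|D-B\|_F^2=O_P(m\rho^2)$. Thus the minimization over $g$ in the column space of $X$ and over $D$ may be restricted to a compact set, and a solution exists. Every solution is one of the pairs considered.
\end{proof}

From now on the estimator is scaled as in \eqref{eq:in}. Let $X^e$ be defined as $X$, with $e_t$ in place of $z_t$, and let $\Phi$ have rows $(f_t,\dots,f_{t-k_1-k_2})$, $k_1<t\le T$. The columns of $X-X^e$ lie in the column space of $\Phi$. For nonrandom $a$, put $R_f(a)=\E(a'x_t-f_t)^2$.

\begin{lemma}\label{l:risk}
Assume Conditions \ref{c1} and \ref{c2}. If a random vector $a$ satisfies $\|Xa-f\|^2=O_P(T\rho^2)$, then $R_f(a)$ and $R(a,\wh B)$ are both $O_P\{\rho^2(1+m\|a\|^2)\}$.
\end{lemma}

\begin{proof}
Let $\theta=\theta(a)$ be the vector of coefficients of $f_t,\dots,f_{t-k_1-k_2}$ in $a'x_t-f_t$. Then $Xa-f=\Phi\theta+X^ea$ and $R_f(a)\le C(\|\theta\|^2+\|a\|^2)$. Conditioning on the factor and using Condition \ref{c2}(b), each entry of $\Phi'X^e$ has second moment at most $CT$. Hence $\|\Phi'X^e\|_F^2=O_P(mT)$ and
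\[
\theta=(\Phi'\Phi)^{-1}\Phi'(Xa-f-X^ea)=O_P\big(\rho+\sqrt{m/T}\,\|a\|\big).
\]
Since $1+m/T=m\rho^2$, the bound on $R_f(a)$ follows. Finally, $mR(a,\wh B)\le C\|\wh B-B\|^2+2r\|\wh B\|^2R_f(a)$, and \eqref{eq:in} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:gen}]
Existence and (a) were proved in Lemma \ref{l:in}. For every $a$ we have $\wh a=X^\dagger Xa+X^\dagger(\wh g-Xa)$, so
\begin{equation}\label{eq:short}
\|\wh a\|\le\|a\|+\|X^\dagger\|\,\|\wh g-Xa\| .
\end{equation}
Take $a=a^\circ$. As $\|\wh g-Xa^\circ\|^2=O_P\{(m+T)/m\}$, Lemma \ref{l:risk} gives the first part of (b).

If $k_2=0$, the best rank one approximations of $Z$ are feasible in \eqref{eq:odpc}. So $\wh g=Zv$ for a multiple $v$ of a leading right singular vector of $Z$. Since $\|Z\|\ge\|fB\|-\|E\|\ge c\sqrt{mT}$ with probability tending to one, $\|\wh a\|\le\|\wh g\|/\|Z\|=O_P(m^{-1/2})$. Lemma \ref{l:risk} gives the second part of (b).

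For (c), note that $\wt a$ minimizes $\|\wh g-Xa\|^2+(m+T)\|a\|^2$. The value at $a^\circ$ is $O_P\{(m+T)/m\}=O_P(T\rho^2)$. Hence $\|\wt a\|^2=O_P(1/m)$ and $\|X\wt a-f\|^2=O_P(T\rho^2)$, and Lemma \ref{l:risk} applies again.
\end{proof}

\subsection{Nearly square matrices of lagged Gaussian series}

For matrices with independent entries, the orders of magnitude in Lemmas \ref{l:inv} and \ref{l:small} are known; see \cite{Sz} and \cite{RV}. \cite{Lo} located the singular values of Gaussian block Hankel matrices on the scale $\sqrt N$, whereas we need the scale $d/\sqrt N$. We borrow the use of nets with small ball estimates from \cite{LPRT}, and the use of blocks of about $d$ columns and of spread out null vectors from \cite{RV}. Bounds that are uniform in the mean of a Gaussian matrix appear in \cite{SST}.

Let $G$ be a centered Gaussian $n_1\times n_2$ matrix with $\Var(y'Ga)\le K$ for all unit vectors $y$ and $a$. The usual union bound over $1/4$-nets of the two spheres gives
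\begin{equation}\label{eq:norm}
\Pb(\|G\|>t)\le2\cdot9^{n_1+n_2}\exp\{-t^2/(8K)\}.
\end{equation}

\begin{lemma}\label{l:net}
Let $G$ be as above and let $\eta\in(0,1)$. Suppose that for every unit vector $a$, $\Cov(Ga)$ has at least $n$ eigenvalues not smaller than $\tau>0$, where $n_2\le(1-\eta)n$ and $n_1\le n/\eta$. There is $C=C(K,\tau,\eta)$ such that, for every nonrandom $M$ and every $\eps>0$,
\[
\Pb\{s_1(M+G)\le\eps\sqrt n\}\le(C\eps)^{\eta n/2}.
\]
If $\eta n\ge8$, then also $\E s_1(M+G)^{-2}\le C/n$.
\end{lemma}

\begin{proof}
We may assume $\eps<1$. Put $\lambda=\eps^{-\eta/2}$ and define the norm
\[
|a|_*=\max\{\|a\|,\ \|Ma\|/(2\lambda\sqrt n)\}.
\]
By comparison of volumes, the set $S=\{a:\|a\|=1,\ |a|_*\le1\}$ contains an $(\eps/\lambda)$-net for $|\cdot|_*$ with at most $(3\lambda/\eps)^{n_2}$ points. Suppose that $\|G\|\le\lambda\sqrt n$ and that $\|(M+G)a\|\le\eps\sqrt n$ for a unit vector $a$. Then $a\in S$, and the nearest point $\bar a$ of the net satisfies $\|(M+G)\bar a\|\le4\eps\sqrt n$.

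For fixed $\bar a$, the projection of $(M+G)\bar a$ on $n$ leading eigenvectors of $\Cov(G\bar a)$ has a density bounded by $(2\pi\tau)^{-n/2}$. A ball of radius $4\eps\sqrt n$ in $\Rl^n$ has volume at most $(C\eps)^n$. The union bound over the net is therefore at most $(3\lambda/\eps)^{(1-\eta)n}(C\eps)^n\le C^n\eps^{\eta n/2}$. By \eqref{eq:norm} and $\exp(-x)\le1/x$, we also have $\Pb(\|G\|>\lambda\sqrt n)\le C^n\lambda^{-2n}=C^n\eps^{\eta n}$. This proves the first claim. The second follows by integrating the tail.
\end{proof}

Regard $y\in\Rl^N$ as a sequence indexed by consecutive periods and extended by zeros. For $\bc=(c_0,\dots,c_j)'$, put $(\bc\star y)_s=\sum_hc_hy_{s+h}$, $s\in\mathbb Z$.

\begin{lemma}\label{l:toep}
Let $\bc_1,\bc_2,\dots$ be finitely many vectors in $\Rl^{j+1}$ with $\sum_i\|\bc_i\|^2=1$, and let $\Omega$ be the symmetric matrix with $y'\Omega y=\sum_i\|\bc_i\star y\|^2$. Then $\|\Omega\|\le j+1$. For every $\eta>0$ there is $\tau=\tau(\eta,j)>0$ such that at most $\eta N$ eigenvalues of $\Omega$ are smaller than $\tau$.
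\end{lemma}

\begin{proof}
The matrix $\Omega$ is the covariance matrix of $N$ consecutive values of a moving average with spectral density $\varphi/(2\pi)$. Here $\varphi\le j+1$ is a trigonometric polynomial of degree at most $j$ with constant term $1$. This gives $\|\Omega\|\le j+1$.

By Kolmogorov's formula, the innovation variance of the moving average is the geometric mean $\mu$ of $\varphi$. The determinant of $\Omega$ is a product of $N$ finite past prediction variances, so $\det\Omega\ge\mu^N$. Each coefficient of a polynomial of degree at most $2j$ is bounded in modulus by $4^j$ times the geometric mean of the modulus of the polynomial on the unit circle \citep{Ma}. Hence $\mu\ge4^{-j}$. If $\nu$ eigenvalues are smaller than $\tau<1$, then $4^{-jN}\le\tau^\nu(j+1)^N$. For small $\tau$ this forces $\nu\le\eta N$.
\end{proof}

In the rest of this subsection, $e_t$ is any centered stationary $m$-dimensional process that satisfies Condition \ref{c3} and $\sum_h\|\Sigma^e(h)\|\le K$. Write $k=k_1$ and $\eta_0=1/\{8(k+1)\}$. The \emph{lag matrix} $Y$ of $e_t$ is the $N\times p$ matrix with rows $(e_t',\dots,e_{t-k}')$, $k<t\le N+k$. As before, $p=m(k+1)$ and $d=|N-p|$, and $N$ is large. We have $\|\Cov(\operatorname{vec}Y)\|\le(k+1)K$, and the norms of the autocovariance matrices of the rows have sum at most $(2k+1)K$.

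By Condition \ref{c3}, we may assume that
\begin{equation}\label{eq:split}
e_t=u_t+\sigma w_t,\qquad\sigma^2=1/K,
\end{equation}
where the $w_t$ are independent $N(0,I)$ vectors, independent of the Gaussian process $u$. Let $\mathcal A$ be any $\sigma$-field that is independent of $w$ and makes $u$ measurable. Split $a\in\Rl^p$ into blocks $a_0,\dots,a_k\in\Rl^m$, and let $a_{\cdot i}\in\Rl^{k+1}$ collect the weights of series $i$. Collecting the coefficient of each $w_{s,i}$ shows that
\begin{equation}\label{eq:var}
\Var(y'Ya\mid\mathcal A)=\sigma^2\sum_{i=1}^m\|a_{\cdot i}\star y\|^2=\sigma^2\sum_s\Big\|\sum_{h=0}^ky_{s+h}a_h\Big\|^2 .
\end{equation}
For unit vectors this is at most $\sigma^2(k+1)$. The next lemma will bound it from below when $y$ or $a$ is nearly a null vector.

\begin{lemma}\label{l:spread}
Let $d\le\eta_0N$ and fix $j\ge0$. There is $\eps_0=\eps_0(K,k,j)>0$ with the following properties.
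\begin{itemize}
\item[(a)] Let $\Pi$ be an $\mathcal A$-measurable orthogonal projection of rank at most $\eta_0N$. With probability at least $1-C\exp(-cN)$, every unit vector $a$ with $\|(I-\Pi)Ya\|\le\eps_0\sqrt N$ satisfies $\|\sum_hc_ha_h\|\ge\eps_0\|\bc\|$ for all $\bc\in\Rl^{k+1}$.
\item[(b)] Let $Y_-$ consist of the columns of a given set of at least $m/2$ series. With probability at least $1-C\exp(-cN)$, every unit vector $y$ with $\|Y_-'y\|\le\eps_0\sqrt N$ satisfies $\|\bc\star y\|\ge\eps_0\|\bc\|$ for all $\bc\in\Rl^{j+1}$.
\end{itemize}
\end{lemma}

\begin{proof}
Each assertion below holds outside an event of probability at most $C\exp(-cN)$. By \eqref{eq:norm}, $\|Y\|\le C\sqrt N$.

(a) The case $k=0$ is trivial. Otherwise fix a unit vector $\bc$ and let $\mathcal V=\{a:\sum_hc_ha_h=0\}$. Its dimension is $mk\le(1-7\eta_0)N$. By \eqref{eq:var} and Lemma \ref{l:toep}, for each unit vector $a$ the covariance matrix of $(I-\Pi)Ya$ given $\mathcal A$ has at least $(1-2\eta_0)N$ eigenvalues above a positive constant. Lemma \ref{l:net} gives $\|(I-\Pi)Ya\|\ge c\sqrt N\|a\|$ on $\mathcal V$. The distance from a general $a$ to $\mathcal V$ is $\|\sum_hc_ha_h\|$. Decomposing $a$ along $\mathcal V$ and $\mathcal V^\perp$, we obtain
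\[
\|a\|\le C_1\Big\{N^{-1/2}\|(I-\Pi)Ya\|+\Big\|\sum_hc_ha_h\Big\|\Big\}\quad\text{for all }a,
\]
where $C_1$ does not depend on $\bc$. Apply this to a $1/(2C_1)$-net of unit vectors $\bc$, whose size does not depend on $N$. The inequality then holds for all unit $\bc$ with $2C_1$ in place of $C_1$. Take $\eps_0\le1/(4C_1)$.

(b) Fix a unit vector $\bc$ and apply Lemma \ref{l:toep} to this single vector with $\eta=\eta_0$. Let $\mathcal V$ be spanned by the eigenvectors with eigenvalue below $\tau$. Then $\dim\mathcal V\le\eta_0N\le m/4$, and the distance from $y$ to $\mathcal V$ is at most $\tau^{-1/2}\|\bc\star y\|$. For unit $y$, the lag zero coordinates of $Y_-'y$, of which there are at least $m/2$, have covariance matrix $\sigma^2I$ given $\mathcal A$. Lemma \ref{l:net} gives $\|Y_-'y\|\ge c\sqrt N\|y\|$ on $\mathcal V$. Hence $\|y\|\le C_1(N^{-1/2}\|Y_-'y\|+\|\bc\star y\|)$ for all $y$. Since $\|(\bc-\bar\bc)\star y\|\le\sqrt{j+1}\,\|\bc-\bar\bc\|\,\|y\|$, a finite net of vectors $\bc$ completes the proof as in (a).
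\end{proof}

\begin{lemma}\label{l:inv}
There is a constant $d_0>k$ such that the following holds when $d_0\le d\le\eta_0N$. If $N>p$, let $M=(I-\Pi)Y$, where $\Pi$ is an $\mathcal A$-measurable orthogonal projection of rank at most $d/2$. If $N<p$, let $M=Y'$. Then, for every $t>0$, with probability at least $1-C/t-CN\exp(-cN)$ the matrix $A=(M'M)^{-1}$ exists and satisfies
\[
\|A\|\le tN/d^2,\qquad\Tr A\le tN/d .
\]
\end{lemma}

\begin{proof}
Put $n=\lceil d/2\rceil$. We partition the columns of $M$ into at most $CN/d$ sets $J$, each of size at most $d/4$. For each $J$ we construct a variable $\xi_J$ and an event $\mathcal E_J$ such that
\begin{equation}\label{eq:block}
\|Mx\|\ge\xi_J\|x_J\|\ \text{ for all }x,\qquad\Pb(\mathcal E_J^c)\le C\exp(-cN),\qquad\E(\xi_J^{-2}1_{\mathcal E_J})\le C/d .
\end{equation}
This suffices. Indeed, the first inequality gives $\|A\|\le\sum_J\xi_J^{-2}$. It also shows that the diagonal block $A_{JJ}$ has norm at most $\xi_J^{-2}$, so $\Tr A\le d\sum_J\xi_J^{-2}$. Markov's inequality on $\bigcap_J\mathcal E_J$ then proves the lemma.

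Suppose that $N>p$. Let each $J$ consist of all the columns of a group of series, and let $Y_J$ be that submatrix. Condition on $\mathcal A$ and on the coordinates of $w$ outside the group. The other columns of $Y$ are then fixed. Choose a matrix $U$ with $n$ orthonormal columns that are orthogonal to them and to the range of $\Pi$. Since $U'Mx=U'Y_Jx_J$, we may take $\xi_J=s_1(U'Y_J)$. Let $\mathcal E_J$ be the event that all unit vectors in the range of $U$ satisfy the conclusion of Lemma \ref{l:spread}(b) with $j=k$. It is determined by the conditioning variables, and that lemma bounds its probability. On $\mathcal E_J$, the first expression in \eqref{eq:var} shows that the conditional covariance matrix of $U'Y_Jx_J$ is at least $\sigma^2\eps_0^2\|x_J\|^2I$. Lemma \ref{l:net} with $\eta=1/2$ gives \eqref{eq:block}.

Suppose that $N<p$. Let each $J$ be an interval of at least $k+1$ periods, and now let $Y_J$ consist of those rows. Put $J_0=\{s:\{s,\dots,s+k\}\subset J\}$, and condition on $\mathcal A$ and on all $w_s$ with $s\notin J_0$. The rows outside $J$ are then fixed. Choose $U$ with $n$ orthonormal columns orthogonal to these rows, and take $\xi_J=s_1(U'Y_J')$. Let $\mathcal E_J$ be the event that all unit vectors in the range of $U$ satisfy the conclusion of Lemma \ref{l:spread}(a). That lemma, applied to the coordinate projection on $J$, bounds its probability. On $\mathcal E_J$, if $a$ is such a unit vector and $y$ is supported in $J$, the conditional variance of $y'Ya$ is
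\[
\sigma^2\sum_{s\in J_0}\Big\|\sum_hy_{s+h}a_h\Big\|^2\ge\sigma^2\eps_0^2\sum_{s\in J_0}\sum_hy_{s+h}^2\ge\sigma^2\eps_0^2\|y\|^2 .
\]
Lemma \ref{l:net} again gives \eqref{eq:block}.
\end{proof}

We also need to know that $Y$ does have small singular values.

\begin{lemma}\label{l:small}
If $\ell\ge\max(d,1)$ and $\ell/N\to0$, then $s_\ell(Y)=O_P(\ell/\sqrt N)$.
\end{lemma}

\begin{proof}
We first show that a lag matrix with $N>p$ satisfies
\begin{equation}\label{eq:stein}
\Pb(\Tr A\le t)\le Cdt/p,\qquad A=(Y'Y)^{-1},
\end{equation}
where $\Tr A=\infty$ if $Y'Y$ is singular. Let $\psi$ be a smooth function with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty]$. Put $V=YA$ and $F(Y)=\psi(\Tr A/t)V$, with $F=0$ at singular matrices. Since $\|V\|_F^2=\Tr A$, the map $F$ is smooth and bounded on the space of all $N\times p$ matrices, and has a bounded derivative. Let $\bar Y$ be an independent copy of $Y$. Gaussian integration by parts gives
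\[
p\,\Pb(\Tr A\le t)\le\E\langle Y,F(Y)\rangle=\E\langle\bar Y,\partial_{\bar Y}F(Y)\rangle ,
\]
where $\partial_{\bar Y}$ is the derivative in the direction $\bar Y$. With $P=I-YAY'$, which is a projection of rank $d$,
\[
\partial_{\bar Y}V=P\bar YA-V\bar Y'V,\qquad\partial_{\bar Y}\Tr A=-2\langle YA^2,\bar Y\rangle .
\]
Let $\bar\E$ denote expectation over $\bar Y$, and let $V_i'$ and $\bar Y_i'$ be the rows of $V$ and $\bar Y$. The bound on $\Cov(\operatorname{vec}\bar Y)$ gives
\[
\bar\E\langle\bar Y,P\bar YA\rangle\le Cd\Tr A,\qquad
\big|\bar\E\langle\bar Y,V\rangle\langle YA^2,\bar Y\rangle\big|\le C\|V\|_F\|YA^2\|_F\le C(\Tr A)^2 .
\]
The summability of the autocovariances gives
\[
\big|\bar\E\langle\bar Y,V\bar Y'V\rangle\big|=\Big|\sum_{i,j}V_i'\,\bar\E(\bar Y_j\bar Y_i')\,V_j\Big|\le C\sum_i\|V_i\|^2=C\Tr A .
\]
Since $\Tr A\le2t$ on the support of $F$, these three bounds prove \eqref{eq:stein}.

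Now let $Y$ be as in the statement. For $j\ge\max(d,d_0)$ with $j=o(N)$, let $Y_j$ keep the columns of the first $\lfloor(N-j)/(k+1)\rfloor$ series, and put $A_j=(Y_j'Y_j)^{-1}$. The matrix $Y_j$ has between $j$ and $j+k$ more rows than columns. Fix an integer $t\ge d_0$. By Lemma \ref{l:inv} and \eqref{eq:stein}, with probability at least $1-C/t-o(1)$,
\[
\|A_j\|\le tN/j^2,\qquad N/(tj)\le\Tr A_j\le tN/j .
\]
Use this for $j=4t^2\ell$ and for $j_*=2t^2j$. The matrix $Y_{j_*}$ is obtained by deleting at most $j_*$ columns of $Y_j$. By interlacing, the eigenvalues of $A_j$ other than the $j_*$ largest have sum at most $\Tr A_{j_*}\le N/(2tj)$. The $\ell$ largest have sum at most $\ell tN/j^2=N/(4tj)$. The remaining ones, at most $j_*$ in number, therefore have sum at least $N/(4tj)$. So the $\ell$-th largest eigenvalue of $A_j$ is at least $N/(4tjj_*)$. By the min-max principle,
\[
s_\ell(Y)^2\le s_\ell(Y_j)^2\le4tjj_*/N=128\,t^7\ell^2/N .
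\]
As $t$ is arbitrary, the lemma follows.
\end{proof}

\begin{lemma}\label{l:rep}
Let $d/N\to0$ and let $\delta\in\Rl^N$ be an $\mathcal A$-measurable unit vector. There is a random vector $a$ such that
\[
\|a\|^2=O_P\Big(\frac1{1+d}\Big),\qquad\|Ya-\delta\|^2=O_P\Big(\frac{1+d}N\Big).
\]
\end{lemma}

\begin{proof}
Let $\bar\delta\in\Rl^{N+k}$ be $\delta$ preceded by $k$ zeros. Let $S$ be the $N\times(k+1)$ matrix with rows $(\bar\delta_t,\dots,\bar\delta_{t-k})$, $k<t\le N+k$. Then $S\iota=\delta$, where $\iota=(1,0,\dots,0)'$. Let $W$ have rows $w_1',\dots,w_{N+k}'$, and write $W=\bar\delta\zeta'+W_0$ with $\zeta=W'\bar\delta$. Let $\mathcal A_0$ be generated by $\mathcal A$ and $W_0$. Given $\mathcal A_0$, the vector $\zeta$ is $N(0,I_m)$, and
\[
Y=Y_0+\sigma S(I_{k+1}\otimes\zeta)'
\]
for an $\mathcal A_0$-measurable matrix $Y_0$. With $\Pi=SS^\dagger$ this becomes
\[
Y=\wt Y+S\Gamma',\qquad\wt Y=(I-\Pi)Y=(I-\Pi)Y_0,\qquad\Gamma=(S^\dagger Y_0)'+\sigma I_{k+1}\otimes\zeta .
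\]

Put $\ell=d+2(k+1)$. Let the columns of $U$ be orthonormal eigenvectors of $\wt Y'\wt Y$ for its $\ell$ smallest eigenvalues. Then $U$ is $\mathcal A_0$-measurable, and Lemma \ref{l:small} gives
\[
\|\wt YU\|\le s_\ell(Y)=O_P(\ell/\sqrt N)=o_P(\sqrt N).
\]
So, with probability tending to one, all unit vectors in the range of $U$ satisfy the conclusion of Lemma \ref{l:spread}(a). This event belongs to $\mathcal A_0$. On it, for every unit $\bc$, the eigenvalues of $\Cov(U'\Gamma\bc\mid\mathcal A_0)$ lie in $[\sigma^2\eps_0^2,\sigma^2]$. Lemma \ref{l:net} gives $s_1(U'\Gamma)^{-2}=O_P(1/\ell)$.

Take $a=U(\Gamma'U)^\dagger\iota$. Then $\|a\|^2=O_P(1/\ell)$ and, with probability tending to one, $\Gamma'a=\iota$. In that case $Ya-\delta=\wt Ya$, whose squared norm is $O_P(\ell/N)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

The conditions, the criterion, the risk and the norm of the weights are invariant under orthogonal transformations of $z_t$. We may therefore assume that $b_h=\sqrt m\,(\beta_h',0')'$ with $\beta_h\in\Rl^r$. The Gram matrix of $\beta_0,\dots,\beta_{k_2}$ has its eigenvalues in $[1/K,K]$. Superscripts $(1)$ and $(2)$ will refer to the first $r$ and the last $m-r$ series. Thus $z_t^{(2)}=e_t^{(2)}$, and the corresponding submatrix $X^{(2)}$ of $X$ is a lag matrix. We use the decomposition \eqref{eq:split}, with $(u,w)$ independent of the factor.

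It suffices to show that every subsequence has a further subsequence along which the assertions hold. So we assume that $p/N\to\kappa\in[0,\infty]$, and we pass to further subsequences whenever cases are distinguished.

\medskip\noindent\emph{Step 1: a lower bound in terms of the weights.}
Keep only the contribution of $e_t$ to the reconstruction. By Conditions \ref{c1}(b) and \ref{c3}, $R(a,D)\ge r\,s_1(D')^2\|a\|^2/(Km)$. Hence, by \eqref{eq:in}, with probability tending to one,
\begin{equation}\label{eq:low}
R(\wh a,\wh B)\ge c\|\wh a\|^2 .
\end{equation}
Also $1/\|\wh a\|^2\le\|X\|_F^2/\|\wh g\|^2=O_P(m)$. This gives the term $1/m$ in (a), and also the term $1/T$ when $m-r<2N$.

\medskip\noindent\emph{Step 2: the case $\kappa\ne1$.}
Here $d\ge cT$, so the term involving $d$ may be ignored. We claim that $\|X^\dagger\|^2=O_P\{1/(m+T)\}$. There are three possibilities.
\begin{itemize}
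\item If $\kappa<1$, condition on $u$ and the factor, and apply Lemma \ref{l:net} to $X$. Its hypotheses follow from \eqref{eq:var} and Lemma \ref{l:toep}, with $\eta=(1-\kappa)/4$.
\item If $m\ge2N$, condition in the same way and apply Lemma \ref{l:net} to the transpose of the lag zero block of $X$. Its random part has independent $N(0,\sigma^2)$ entries.
\item If $\kappa>1$ and $m<2N$, discard series from $X^{(2)}$ until the number of columns exceeds $N$ by an amount between $cN$ and $\eta_0N$. Apply Lemma \ref{l:inv}, and note that restoring columns can only increase $XX'$.
\end{itemize}
The claim follows, and Theorem \ref{th:gen}(b) gives (b).

It remains to obtain the term $1/T$ in (a) when $m-r\ge2N$. By the claim, \eqref{eq:short} and Lemma \ref{l:risk}, $R_f(\wh a)\to0$ in probability. So the covariance matrix of $(a'x_t,\dots,a'x_{t-k_2})$, evaluated at $a=\wh a$, is at least $cI$ with probability tending to one. The last $m-r$ series have no common part, and their fitted loadings are $H(\wh g)^\dagger Z^{(2)}$. Therefore
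\[
R(\wh a,\wh B)\ge\frac cm\|H(\wh g)^\dagger Z^{(2)}\|_F^2\ge\frac{c\,s_1({Z^{(2)}}')^2}{m\|H(\wh g)\|^2}\ge\frac cT
\]
with probability tending to one, by Lemma \ref{l:net} and \eqref{eq:in}.

\medskip
From now on $\kappa=1$. Then $m$, $N$ and $T$ are of the same order, $d=o(N)$, and both $\wh g-f$ and $\wh B-B$ are $O_P(1)$. Put $\vartheta=\{(1+d)/N\}^{1/2}$.

\medskip\noindent\emph{Step 3: an expansion of the fitted component.}
Let $H^*$ be the adjoint of $H$. Thus $(H^*M)_t=\sum_hM_{t+h,h}$, the sum being over those $h$ for which row $t+h$ exists. Define $Qg=H^*\{H(g)BB'\}/m$, and define $\wh Q$ in the same way with $\wh B$. By \eqref{eq:H}, with probability tending to one the eigenvalues of these symmetric operators lie in $[1/(2K),2rK]$. Moreover, $\wh Q-Q=O_P(N^{-1/2})$. Let $\wt g=\wh Q^{-1}H^*(Z\wh B')/m$. Up to a term that does not depend on $g$,
\[
\|Z-H(g)\wh B\|_F^2/m=(g-\wt g)'\wh Q(g-\wt g).
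\]
Since $\wh g$ minimizes this over the column space of $X$,
\begin{equation}\label{eq:proj}
\|\wh g-\wt g\|\le C\min_a\|Xa-\wt g\| .
\end{equation}

Put $\Theta=(B-\wh B)\wh B'/m=O_P(N^{-1/2})$. From $Z=H(f)B+E$ we get
\[
\wh Q(\wt g-f)=H^*(EB')/m+H^*\{H(f)\Theta\}+H^*\{E(\wh B-B)'\}/m .
\]
The first two terms are $O_P(1)$ and the last is $O_P(N^{-1/2})$. Hence $\wt g-f=O_P(1)$ and
\begin{equation}\label{eq:lin}
Q(\wt g-f)=H^*(EB')/m+H^*\{H(f)\Theta\}+O_P(N^{-1/2}).
\end{equation}

Let $\mathcal A$ be generated by the factor, $u$ and $w^{(1)}$. It is independent of $w^{(2)}$. Let $\mathcal D$ be the span of $f-Xa^\circ$, $Q^{-1}H^*(EB')$ and the vectors $Q^{-1}H^*\{H(f)M\}$, $M\in\Rl^{r\times r}$. Its dimension is at most $r^2+2$. It is $\mathcal A$-measurable, because $Xa^\circ$ and $EB'$ involve only the first $r$ series. By \eqref{eq:lin}, $\wt g-Xa^\circ$ is within $O_P(N^{-1/2})$ of an element of $\mathcal D$ of norm $O_P(1)$.

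The numbers of rows and columns of $X^{(2)}$ differ by $d+O(1)$. Apply Lemma \ref{l:rep} to $X^{(2)}$ and to each vector of an $\mathcal A$-measurable orthonormal basis of $\mathcal D$, and take the corresponding linear combination. This gives $\bar a\in\Rl^p$ with
\begin{equation}\label{eq:abar}
\|\bar a\|^2=O_P\{1/(1+d)\},\qquad X(a^\circ+\bar a)-\wt g=O_P(\vartheta).
\end{equation}
By \eqref{eq:proj}, it follows that
\begin{equation}\label{eq:close}
\wh g-\wt g=O_P(\vartheta).
\end{equation}

\medskip\noindent\emph{Step 4: the upper bound.}
Let $d\to\infty$. If $N>p$, let $\Pi$ be the projection on the column space of $\Phi$. Then $(I-\Pi)X=(I-\Pi)X^e$, and we apply Lemma \ref{l:inv} to $X^e$, conditioning on $u$ and the factor. If $N<p$, we apply it to $X^{(2)}$. In both cases $\|X^\dagger\|^2=O_P(N/d^2)$. Take $a=a^\circ+\bar a$ in \eqref{eq:short}. By \eqref{eq:oracle}, \eqref{eq:abar} and \eqref{eq:close},
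\[
\|\wh a\|^2=O_P\Big(\frac1m+\frac1d+\frac N{d^2}\cdot\frac dN\Big)=O_P\Big(\frac1d\Big).
\]
Since $m\rho^2$ is bounded, Lemma \ref{l:risk} proves (b).

\medskip\noindent\emph{Step 5: the future noise cannot be cancelled.}
In this step and the next, $d$ may be bounded. Let $\mathcal T=\{k_1+k_2+1,\dots,T-k_2\}$ and $q(x)=\sum_{i,h}\beta_i'\beta_h\,x^{i-h}$. On the unit circle, $q(x)=\|\sum_h\beta_hx^h\|^2\in[r/K,rK]$. For $t\in\mathcal T$,
\[
(Qg)_t=q(L)g_t,\qquad\{H^*(EB')/m\}_t=m^{-1/2}\sum_{h=0}^{k_2}\beta_h'e^{(1)}_{t+h}.
\]
For $v=(\alpha,v_0',\dots,v_{k_1}')'$, with $\alpha\in\Rl$ and $v_j\in\Rl^r$, define the vector Laurent polynomial
\[
\pi_v(x)=\alpha\sum_{h=0}^{k_2}\beta_hx^{-h}-q(x)\sum_{j=0}^{k_1}v_jx^j ,
\]
and define the matrix $\Xi$ by $\Xi v=(\pi_v(L)'e_t^{(1)})_{t\in\mathcal T}$.

We claim that the vector of all the coefficients of $\pi_v$ has norm at least $c\|v\|$. The admissible values of $(\beta_0,\dots,\beta_{k_2})$ form a compact set, so it is enough to show that $\pi_v=0$ implies $v=0$. If $\alpha=0$ this is clear, since $q\ne0$. Suppose that $\alpha\ne0$ and $\pi_v=0$. Taking coordinates in the basis $\beta_0,\dots,\beta_{k_2}$, we find ordinary polynomials $P_h$ such that $x^{-h}=q(x)P_h(x)$ for $0\le h\le k_2$. The equation for $h=0$ shows that $q$ is a monomial. Since $q(x)=q(1/x)$, it is constant. The equation for $h=1$, available because $k_2\ge1$, then says that $x^{-1}$ is a polynomial. This contradiction proves the claim.

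\medskip\noindent\emph{Step 6: the lower bound.}
Let $Y$ be the lag matrix of the process $q(L)e_t^{(2)}$, with rows indexed by $\mathcal T$. By the bounds on $q$, this process satisfies the assumptions of the previous subsection with a larger $K$. The numbers of rows and columns of $Y$ differ by $d_Y\le d+C$. Let $\mathcal W$ be the span of the vectors $(f_{t+j})_{t\in\mathcal T}$, $-k_1-2k_2\le j\le k_2$. Its dimension is at most $n_0=k_1+3k_2+1$.

By \eqref{eq:close}, equation \eqref{eq:lin} holds with $X\wh a$ in place of $\wt g$ and a remainder $O_P(\vartheta)$. Restrict it to $\mathcal T$. All the terms that involve the factor lie in $\mathcal W$, and we obtain
\begin{equation}\label{eq:key}
\operatorname{dist}\big(Y\wh a^{(2)}-\Xi\wh v,\ \mathcal W\big)=O_P(\vartheta),
\end{equation}
where $\wh v$ has $\alpha=m^{-1/2}$ and $v_j=\wh a_j^{(1)}$. In particular, $\|\wh v\|\ge m^{-1/2}$.

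Let $\ell=\nu(1+d)$, where $\nu\ge2\{1+r(k_1+1)\}$ is a fixed integer to be chosen below. The span of the eigenvectors of $YY'$ for its $\ell+n_0$ smallest eigenvalues contains an $\ell$-dimensional subspace orthogonal to $\mathcal W$. Let $U$ be an orthonormal basis of such a subspace, chosen as a function of $Y$ and the factor. The matrices $YY'$ and $Y'Y$ have the same nonzero eigenvalues, so Lemma \ref{l:small} gives
\begin{equation}\label{eq:UY}
\|U'Y\|\le s_{\ell+n_0+d_Y}(Y)=O_P\{(1+d)/\sqrt N\}=o_P(\sqrt N).
\end{equation}
Thus, with probability tending to one, all unit vectors $y$ in the range of $U$ satisfy the conclusion of Lemma \ref{l:spread}(b) with $j=k_1+2k_2$.

Condition on the factor, $u$ and $w^{(2)}$. This determines $U$ and the event just described, and leaves $w^{(1)}$ random. Let $\bc_i$ be the coefficient vector of the $i$-th coordinate of $\pi_v$. The conditional variance of $y'\Xi v$ is $\sigma^2\sum_{i=1}^r\|\bc_i\star y\|^2$. On that event, by Step 5, it lies between $c\|v\|^2$ and $C\|v\|^2$, with constants that do not depend on $\nu$. Apply Lemma \ref{l:net} to $U'\Xi$, with $n=\ell$ and $\eta=1/2$. There is $\eps_1>0$, not depending on $\nu$, such that with probability at least $1-2^{-\nu/4}-o(1)$,
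\[
\|U'\Xi\wh v\|\ge s_1(U'\Xi)\|\wh v\|\ge\eps_1\sqrt{\ell/m}\ge\eps_1\sqrt{\nu/2}\;\vartheta .
\]
Here we used that $m\le2N$ eventually.

Given $\gamma>0$, choose $C_2$ such that the distance in \eqref{eq:key} is at most $C_2\vartheta$ with probability at least $1-\gamma/3$, eventually. This choice does not involve $\nu$. Then choose $\nu$ so that $2^{-\nu/4}\le\gamma/3$ and $\eps_1\sqrt{\nu/2}\ge2C_2$. Since $U'$ annihilates $\mathcal W$, with probability at least $1-2\gamma/3-o(1)$,
\[
\|U'Y\|\,\|\wh a\|\ge\|U'\Xi\wh v\|-C_2\vartheta\ge C_2\vartheta .
\]
By \eqref{eq:UY}, there is $c>0$ such that $\|\wh a\|^2\ge c/(1+d)$ with probability at least $1-\gamma-o(1)$. When $\kappa=1$ the term $1/(1+d)$ dominates $1/m+1/T$, so \eqref{eq:low} proves (a).

Finally, if $d$ does not tend to infinity, it is bounded along a subsequence, and (a) excludes convergence of the risk to zero. If $d\to\infty$, convergence follows from (b). \qed

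\end{document}
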